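\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\fine}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}

\title{On the control time of the wave equation with a memory kernel of positive type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the controllability of $w(T)$ in $L^2(\Omega)$ for the equation $w'=2\alpha w+N*\Delta w$, with Dirichlet boundary controls on a bounded $C^2$ region. The kernel is only assumed to be continuous, with $N(0)=1$, and of positive type up to an exponential factor. Its Laplace transform determines a number $\kappa\in[1,+\infty]$. Every target can be reached in some fixed time if and only if $\kappa$ is finite and the wave equation has this property. If the wave equation reaches every target at time $T$, the equation with memory does so at every time larger than $\kappa T$. For each kernel this factor is optimal, for example on a string. The possible values of $\kappa$ are $1$ and the elements of $[2,+\infty]$. When $\kappa=1$ the two equations have the same reachable set at every time.
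\end{abstract}

\section{Introduction}

Let $\Omega$ be a bounded region with $C^2$ boundary, in any dimension, and let $\Gamma\neq\emptyset$ be relatively open in $\partial\Omega$. The subject of this paper is the system
\begin{equation}\label{eq:sys}
w'=2\alpha w+\int_0^t N(t-s)\Delta w(s)\dd s\,,\qquad
\left\{\begin{array}{l}
w(0)=w_0\in L^2(\Omega)\,,\\
w=f\ {\rm on}\ \Gamma\,,\quad w=0\ {\rm on}\ \partial\Omega\setminus\Gamma\,,
\end{array}\right.
\end{equation}
where $\alpha\in\R$ and the control $f$ is square integrable. We compare it with the \emph{associated wave equation}
\begin{equation}\label{eq:wave}
u''=\Delta u\,,\qquad u=f\ {\rm on}\ \Gamma\,,\quad u=0\ {\rm on}\ \partial\Omega\setminus\Gamma\,.
\end{equation}
Let $R_M(T)$ and $R_0(T)$ be the sets of the values $w(T)$ and $u(T)$ which can be reached from null initial data. Let $T_M$ and $T_0$ be the infima of the times at which these sets are equal to $L^2(\Omega)$, with $\inf\emptyset=+\infty$.

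The main theorem of Pandolfi's paper~\cite{P14} concerns kernels of class $H^3$, normalized by $N(0)=1$. It states that if the pair $(u,u')$ is controllable at time $2T$, then $R_M(T+\epsilon)=L^2(\Omega)$ for every $\epsilon>0$. We replace smoothness by the following assumption, in which $\hat N$ is the Laplace transform of $N$.
\begin{description}
\item[(H)] $N$ is real and continuous on $[0,+\infty)$ and $N(0)=1$. There is $\sigma_0\geq0$ such that $e^{-\sigma_0t}N(t)$ is bounded and $\re\hat N(z)\geq 0$ for $\re z>\sigma_0$.
\end{description}
When $\sigma_0=0$ this says that $N$ is of positive type, the usual dissipativity condition for~(\ref{eq:sys}). Every kernel in~\cite{P14} agrees on any bounded interval with a kernel which satisfies (H).

For large $\re z$ we define, using principal square roots,
\begin{equation}\label{eq:kappa}
\beta(z)=\sqrt{z-2\alpha}\,\sqrt{1/\hat N(z)}\,,\qquad
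\kappa=\lim_{\sigma\to+\infty}\ \frac1\sigma\ \sup_{\lambda\in\R}\ \inf_{\omega\in\R}\ |\beta(\sigma+i\omega)-i\lambda|\,.
\end{equation}
The limit exists in $[1,+\infty]$ and does not involve $\Omega$ or $\Gamma$. Under assumption (H) we prove the following facts (Theorem~\ref{th:main} is the precise statement).
\begin{itemize}
\item $T_M$ is finite if and only if both $\kappa$ and $T_0$ are finite.
\item $T_M\leq\kappa T_0$. Equality holds for every kernel under a geometric condition, which is satisfied by strings and by balls controlled on the whole boundary.
\item $\kappa=1$ if and only if, for some (equivalently, for every) $\sigma>\sigma_0$,
\begin{equation}\label{eq:B}
\int_0^{+\infty}e^{-\sigma t}N(t)\cos\omega t\dd t=O(\omega^{-2})\,,\qquad \omega\to+\infty\,.
\end{equation}
In this case $R_M(T)=R_0(T)$ for every $T$, whether or not the wave equation is controllable. If~(\ref{eq:B}) fails then $\kappa\geq2$.
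\end{itemize}
So, among the kernels which satisfy (H), the conclusion of~\cite{P14} holds in every geometry exactly when~(\ref{eq:B}) holds, and then it holds with $\epsilon=0$. Controllability in a longer time needs no differentiability of $N$. For example, when $\alpha=0$ the nowhere differentiable Weierstrass kernel $\sum_{j\geq1}2^{-j}\cos 13^jt$ has $\kappa=2$.

Section~\ref{sec:wave} collects what we need on the wave equation. In Section~\ref{sec:sol} we represent the solutions of~(\ref{eq:sys}) and state the main theorem, which is proved in Section~\ref{sec:proof}. In Section~\ref{sec:ex} we compute $\kappa$ for three classes of kernels. The appendix shows that every number larger than $2$ is a value of $\kappa$.

\subsection{Comments on earlier work}

For smooth kernels, controllability has been proved by inverse inequalities~\cite{Kim}, cosine operators~\cite{P05,P14}, Carleman estimates~\cite{FYZ} and moment methods~\cite{P15}. Besides~\cite{P14}, the closest result is~\cite{P15}. For $N\in H^3$ and dimension at most $3$, it identifies the sharp control time of the pair $(w,w')$ with that of the memoryless telegraph equation. The survey~\cite{P18} explains that most proofs treat the memory as a small or a compact perturbation. In the third step of our proof we shall see that, when $\kappa\geq2$, the memory has a leading order effect at high frequency. To our knowledge, the factor $\kappa$ and the gap between $1$ and $2$ are new.

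Several of our tools are known. The substitution $z\mapsto\beta(z)$ underlies Pr\"uss' subordination principle~\cite[Ch.~4]{Pruss}. Related Laplace transform arguments were used by Leugering to control beams and square plates (see the account in~\cite{P18}), and in~\cite{HJ,HJPP} to study admissibility and diagonal Volterra systems. The positive kernel argument in Lemma~\ref{le:subst} is that of Elliott and Jury~\cite{EJ}. The measures $\mu_\lambda$ in Section~\ref{sec:gap} are Aleksandrov--Clark measures~\cite{CMR}. Testing energy inequalities on wave packets goes back to Ralston~\cite{Ralston}. Finally, a singularity of $N'$ at $0$ is known to smooth the solutions~\cite{HR,Pruss}, and this is the mechanism behind the negative part of Theorem~\ref{th:convex}.

\section{The associated wave equation}\label{sec:wave}

We use complex spaces. This makes no difference, since the equations have real coefficients. We put $\Pi_\sigma=\{\re z>\sigma\}$, and $X_\sigma$ is the space of the functions $g$ on $(0,+\infty)$, scalar or with values in $L^2(\Gamma)$, such that
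\[
\|g\|_\sigma^2=\int_0^{+\infty}e^{-2\sigma t}|g(t)|^2\dd t=\frac1{2\pi}\int_\R|\hat g(\sigma+i\omega)|^2\dd\omega<+\infty\,.
\]
The Laplace transformation identifies $X_\sigma$ with the Hardy space $H^2(\Pi_\sigma)$. The $L^2$ norm of $g$ on $(0,T)$ is $\|g\|_{(0,T)}$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$.

Let $A$ be the Dirichlet laplacian and let $\{\phi_n\}$ be a real orthonormal basis with $A\phi_n=-\lambda_n^2\phi_n$, $\lambda_n>0$. Let $\gamma_1$ be the exterior normal derivative on $\Gamma$. If $u''=\Delta u+F$ and $u=0$ on $\partial\Omega$, the \emph{direct inequality}~\cite{Lions} is
\begin{equation}\label{eq:direct}
\|\gamma_1u\|_{(0,T)}\leq C_T\left(\|u(0)\|_{H^1_0(\Omega)}+\|u'(0)\|+\|F\|_{L^1(0,T;L^2(\Omega))}\right).
\end{equation}
For $F=0$, $u(0)=0$ and $u'(0)=\xi=\sum\xi_n\phi_n$ we write
\[
(\cO\xi)(t)=\gamma_1u(t)=\sum_n\xi_n(\gamma_1\phi_n)s_n(t)\,,\qquad s_n(t)=\frac{\sin\lambda_nt}{\lambda_n}\,.
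\]
By~(\ref{eq:direct}) and conservation of energy, $\cO$ is bounded from $L^2(\Omega)$ to $X_\sigma$ for every $\sigma>0$. The Laplace transform of $\cO\xi$ is $\gamma_1(z^2-A)^{-1}\xi$.

The map $\Lambda_0(T)f=u(T)$ of~(\ref{eq:wave}), with null initial data, is given by
\begin{equation}\label{eq:dual0}
\langle\Lambda_0(T)f,\xi\rangle=-\int_0^T\langle f(T-t),(\cO\xi)(t)\rangle_{L^2(\Gamma)}\dd t\,.
\end{equation}
Hence $R_0(T)=L^2(\Omega)$ if and only if $\|\xi\|\leq C\|\cO\xi\|_{(0,T)}$ for every $\xi$. Since $\cO\xi$ extends to an odd function of $t$, this inequality holds if the pair $(u,u')$ is controllable at time $2T$, as assumed in~\cite{P14}.

\subsection{Wave packets}

Given $a\in C_c^\infty(\Omega)$ with $\|a\|=1$ and a unit vector $v$, we put
\begin{equation}\label{eq:packet}
\xi_\lambda(x)=a(x)e^{i\lambda x\cdot v}\,,\qquad\lambda\geq1\,.
\end{equation}

\begin{Definition}
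The time $T_*$ is the supremum of the numbers $\ell$ such that, for some $a$ and $v$, we have $\|\cO\xi_\lambda\|_{(0,\ell)}\to0$ as $\lambda\to+\infty$.
\end{Definition}

Clearly $T_*\leq T_0$. The next lemma shows in particular that $T_*>0$.

\begin{Lemma}\label{le:geom}
We have $T_*\geq\ell$ in each of the following cases:
\begin{enumerate}
\item ${\rm dist}(x_0,\Gamma)>\ell$ for some $x_0\in\Omega$;
\item $\Omega$ contains a segment $\{x_0+tv:\ |t|\leq\ell\}$;
\item $\partial\Omega$ is of class $C^\infty$ and has no contact of infinite order with its tangents, and the generalized ray which at $t=0$ passes through some $x_0\in\Omega$ with direction $v$ avoids $\overline\Gamma$ for $|t|\leq\ell$.
\end{enumerate}
\end{Lemma}
\Proof
We take $a$ supported in a small ball centred at $x_0$. In the first case $\cO\xi_\lambda=0$ on $(0,\ell)$, by finite speed of propagation.

In the second case let $\tilde u(x,t)=[\xi_\lambda(x+tv)-\xi_\lambda(x-tv)]/(2i\lambda)$. For $0\le t\leq\ell$ this function has compact support in $\Omega$. Moreover $\tilde u(0)=0$, while $\tilde u'(0)-\xi_\lambda$ and $\tilde u''-\Delta\tilde u$ are $O(1/\lambda)$ in $L^2(\Omega)$. Inequality~(\ref{eq:direct}), applied to $u-\tilde u$, gives $\|\cO\xi_\lambda\|_{(0,\ell)}=O(1/\lambda)$.

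In the third case we use the results of Melrose and Sj\"ostrand~\cite[Sections~24.3 and~24.5]{Hor}. They state that generalized rays depend uniquely and continuously on their initial data, and that the wave front set up to the boundary of a solution of the homogeneous Dirichlet problem is a union of rays. So $(x_0,v)$ has a conic neighborhood $W$ with the following property: if $\xi$ has compact support in $\Omega$ and wave front set in $W$, then the normal derivative of $u$ is smooth in a fixed neighborhood of $\overline\Gamma\times[0,\ell]$.

Let $\chi$ be a pseudodifferential cutoff of order $0$, with kernel compactly supported in $\Omega\times\Omega$, microlocally supported in $W$ and equal to the identity near ${\rm supp}\,a\times\{v\}$. By the closed graph and Ascoli theorems, $\cO\chi$ is compact from $L^2(\Omega)$ to $L^2(0,\ell;L^2(\Gamma))$. The claim follows because $\xi_\lambda\to0$ weakly and $\|\xi_\lambda-\chi\xi_\lambda\|\to0$.\fine

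\begin{Remark}\label{re:geom}{\rm
It follows that $T_*=T_0$ in the following cases.
\begin{itemize}
\item A string of length $L$ controlled at one end. The pair $(u,u')$ is controllable at time $2L$, so $T_*=T_0=L$.
\item A centrally symmetric convex region of diameter $2R$, with $\Gamma=\partial\Omega$. The pair is controllable at every time larger than $2R$ by~\cite{Lions}, so $T_*=T_0=R$.
\item A smooth region as in item 3, if there is $L_0$ with the following two properties. For $L>L_0$, every ray meets $\Gamma$ at a nondiffractive point at some time in $(0,L)$. For $2\ell<L_0$, there is a ray as in item 3. The first property gives controllability of the pair at every time $L>L_0$ by~\cite{BLR}, so $T_*=T_0=L_0/2$.
\end{itemize}}
\end{Remark}

\section{The solutions of the system with memory}\label{sec:sol}

Let $\cP$ be the class of the holomorphic functions on $\Pi_0$ with nonnegative real part. We use the following classical properties of a function $b\in\cP$ (see~\cite{CMR,Don}).
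\begin{description}
\item[(P1)] The kernel $(b(z)+\overline{b(\zeta)})/(z+\bar\zeta)$ is positive semidefinite, and $|b'(z)|\leq\re b(z)/\re z$ (Pick).
\item[(P2)] Let $b'(\infty)=\inf\re b(z)/\re z$. Then $b(z)/z\to b'(\infty)$ as $z\to\infty$ in any sector $|\arg z|\leq\theta<\pi/2$ (Julia--Carath\'eodory).
\item[(P3)] If $xb(x)\to1$ as $x\to+\infty$, then $b(z)=\int_\R(z-i\eta)^{-1}\dd\mu(\eta)$ for a probability measure $\mu$. If $b'(\infty)=0$ and $\sigma>0$, then on $\Pi_\sigma$ the function $\re b$ is the Poisson integral of its values on the line $\re z=\sigma$ (Herglotz).
\end{description}

From now on (H) holds. If we multiply $w$, $f$ and $N$ by $e^{-ct}$, then $2\alpha$ becomes $2\alpha-c$ and $\beta(z)$ becomes $\beta(z+c)$. The reachable sets and $\kappa$ do not change. So in the proofs \emph{we assume $\sigma_0=0$ and $\alpha\leq0$.}

Since $x\hat N(x)\to1$, the minimum principle gives $\re\hat N>0$ on $\Pi_0$. Hence $\beta\in\cP$ and
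\begin{equation}\label{eq:beta}
\beta'(\infty)=1\,,\qquad\re\beta(z)\geq\re z\,,\qquad\beta(\bar z)=\overline{\beta(z)}\,.
\end{equation}

We call a linear operator \emph{causal} if it preserves, for every $\tau$, the property of vanishing on $(0,\tau)$. A bounded causal operator between two of the spaces $X_\sigma$ induces a bounded operator on $L^2(0,T)$ for every $T$.

\begin{Lemma}\label{le:subst}
Let $b$ be holomorphic on $\Pi_\sigma$, with $\re b(z)\geq\re z-c$. The formula $\widehat{\cS_bg}=\hat g\circ b$ defines a causal contraction $\cS_b:X_{\sigma-c}\to X_\sigma$.
\end{Lemma}
\Proof
After translations we can assume $\sigma=c=0$, and it suffices to treat scalar functions. The function $m(z)=b(z)-z$ belongs to $\cP$, and
\[
\frac1{z+\bar\zeta}-\frac1{b(z)+\overline{b(\zeta)}}=\frac{m(z)+\overline{m(\zeta)}}{z+\bar\zeta}\cdot\frac1{b(z)+\overline{b(\zeta)}}\,.
\]
The right side is positive semidefinite by (P1) and Schur's product theorem. So the map which sends the reproducing kernel of $H^2(\Pi_0)$ at $\zeta$ to the kernel at $b(\zeta)$ extends to a contraction. Its adjoint is composition with $b$.

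If $g=0$ on $(0,\tau)$ then $\hat g=e^{-\tau z}\hat h$ with $h\in X_0$. Hence $\hat g\circ b=e^{-\tau z}\left[e^{-\tau m}\,(\hat h\circ b)\right]$. The bracket belongs to $H^2(\Pi_0)$ because $|e^{-\tau m}|\leq1$, and so $\cS_bg=0$ on $(0,\tau)$.\fine

We write $\cS=\cS_\beta$. It is a contraction of every $X_\sigma$, $\sigma>0$, and $\cS_T$ denotes the operator it induces on $L^2(0,T)$.

As usual, a \emph{solution} of~(\ref{eq:sys}) is a function $w\in C([0,T];L^2(\Omega))$ whose coefficients $w_n=\langle w,\phi_n\rangle$ satisfy the equations given by Green's formula:
\[
w_n'=2\alpha w_n-N*(\lambda_n^2w_n+f_n)\,,\qquad w_n(0)=\langle w_0,\phi_n\rangle\,,\qquad f_n=\int_\Gamma f\,\gamma_1\phi_n\dd\Gamma\,.
\]

\begin{Theorem}\label{th:rep}
For every $w_0\in L^2(\Omega)$ and $f\in L^2(0,T;L^2(\Gamma))$ there is a unique solution. When $w_0=0$, the map $\Lambda_M(T)f=w(T)$ satisfies
\begin{equation}\label{eq:fact}
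\Lambda_M(T)=\Lambda_0(T)\,J\cS_T^*J\,,\qquad(Jf)(t)=f(T-t)\,.
\end{equation}
\end{Theorem}
\Proof
The scalar equations have unique solutions. By (P3) there are probability measures $\nu_\lambda$ such that
\begin{equation}\label{eq:Z}
Z_\lambda(z):=\frac1{z-2\alpha+\lambda^2\hat N(z)}=\int_\R\frac{\dd\nu_\lambda(\eta)}{z-i\eta}\,.
\end{equation}
Moreover $\hat NZ_{\lambda_n}=1/(\beta^2+\lambda_n^2)=\hat s_n\circ\beta$. Therefore
\[
w_n(t)=w_n(0)\int_\R e^{i\eta t}\dd\nu_{\lambda_n}(\eta)-\big((\cS s_n)*f_n\big)(t)\,.
\]
The integrals are continuous and bounded by $1$, so the contribution of $w_0$ belongs to $C([0,T];L^2(\Omega))$.

If $w_0=0$ and $\xi=\sum\xi_n\phi_n$ is a finite sum, then
\[
\sum_nw_n(T)\overline{\xi_n}=-\int_0^T\langle f(T-t),(\cS\cO\xi)(t)\rangle_{L^2(\Gamma)}\dd t\,.
\]
As $\cS\cO$ is bounded, $w(T)\in L^2(\Omega)$. Comparison with~(\ref{eq:dual0}) gives~(\ref{eq:fact}). Finally, for $t\leq T$, $w(t)$ is the image under $\Lambda_M(T)$ of $f$ delayed by $T-t$. So it depends continuously on $t$.\fine

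\begin{Definition}
System~(\ref{eq:sys}) is controllable at time $T$ if the range $R_M(T)$ of $\Lambda_M(T)$ is $L^2(\Omega)$.
\end{Definition}

In this case every $w_0$ can be steered to every target, at time $T$ and at every later time. By duality, controllability at time $T$ is equivalent to
\begin{equation}\label{eq:obs}
\|\xi\|\leq C\|\cS\cO\xi\|_{(0,T)}\qquad\mbox{for every }\xi\in L^2(\Omega)\,.
\end{equation}
We can now state the main result.

\begin{Theorem}\label{th:main}
Let $\alpha\in\R$, let $N$ satisfy {\rm (H)} and let $\kappa$ be given by~(\ref{eq:kappa}).
\begin{enumerate}
\item For every $T>0$, $R_M(T)$ is a dense subspace of $R_0(T)$.
\item We have
\[
\kappa T_*\leq T_M\leq\kappa T_0\,.
\]
System~(\ref{eq:sys}) is controllable at some time if and only if $\kappa$ and $T_0$ are finite. If $T_*=T_0$, as in Remark~\ref{re:geom}, then $T_M=\kappa T_0$.
\item If~(\ref{eq:B}) holds, then $\kappa=1$ and $R_M(T)=R_0(T)$ for every $T>0$. If~(\ref{eq:B}) fails, then $\kappa\geq2$.
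\end{enumerate}
\end{Theorem}

\begin{Remark}{\rm
As in~\cite{P14}, only the component $w$ is controlled. When $2\leq\kappa<+\infty$ we do not decide controllability at the time $\kappa T_0$ itself, and we do not identify $T_M$ if $T_*<T_0$.}
\end{Remark}

\subsection{The number $\kappa$}

We put
\[
d_\lambda(\sigma)=\inf_{\omega\in\R}|\beta(\sigma+i\omega)-i\lambda|\,,\qquad d(\sigma)=\sup_{\lambda\in\R}d_\lambda(\sigma)\,.
\]
By~(\ref{eq:beta}), $d_{-\lambda}(\sigma)=d_\lambda(\sigma)\geq\sigma$.

\begin{Lemma}\label{le:kappa}
The function $d(\sigma)/\sigma$ is nonincreasing, so that $\kappa=\inf_{\sigma>0}d(\sigma)/\sigma\in[1,+\infty]$.

Furthermore, let $\sigma$, $K$ and $k$ be positive. Assume that for every sufficiently large $\lambda$ there is $\omega$ such that
\begin{equation}\label{eq:good}
|\beta(\sigma+i\omega)-i\lambda|\leq K\,,\qquad\re\beta(\sigma+i\omega)\leq k\sigma\,.
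\end{equation}
Then $\kappa\leq k$. In particular, $\kappa\leq\limsup_{\lambda\to+\infty}d_\lambda(\sigma)/\sigma$ for every $\sigma>0$.
\end{Lemma}
\Proof
By (P1), the function $x\mapsto\re\beta(x+i\omega)/x$ is nonincreasing and dominates $|\beta'(x+i\omega)|$. Hence, for $x\geq\sigma$,
\begin{equation}\label{eq:ray}
|\beta(x+i\omega)-i\lambda|\leq|\beta(\sigma+i\omega)-i\lambda|+(x-\sigma)\frac{\re\beta(\sigma+i\omega)}\sigma\,.
\end{equation}
The right side is at most $(x/\sigma)|\beta(\sigma+i\omega)-i\lambda|$, which proves the first statement.

If~(\ref{eq:good}) can be satisfied for every $\lambda\geq\lambda_*$, then $k\geq1$ and~(\ref{eq:ray}) gives $d_\lambda(x)\leq K+kx$ for $|\lambda|\geq\lambda_*$. For $|\lambda|\leq\lambda_*$ we have $d_\lambda(x)\leq\beta(x)+\lambda_*$. Since $\beta(x)/x\to1$, we get $\kappa\leq k$.\fine

\section{The proof of the main theorem}\label{sec:proof}

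\subsection{The first step: $R_M(T)$ is dense in $R_0(T)$}

\begin{Lemma}\label{le:uniq}
Let $b\in\cP$ with $k=b'(\infty)\geq1$, and let $h\in X_1$ be scalar. If $|\hat h(b(z))|\leq Ce^{-T\re z}$ on $\Pi_2$, then $h=0$ on $(0,T/k)$.
\end{Lemma}
\Proof
Fix $\delta\in(0,1)$ and let $x$ be real and large. On the circle $|kz-x|=\delta x$ we have $|b(z)-kz|<\delta x$, by (P2). By Rouch\'e's theorem, $b(z)=x$ at a point inside this circle, and there $\re z\geq(1-\delta)x/k$. So $|\hat h(x)|\leq Ce^{-\tau x}$, where $\tau=(1-\delta)T/k$.

The function $e^{\tau z}\hat h(z)$ has exponential type on $\overline{\Pi}_2$. It is bounded on the boundary and on the real half-line. The Phragm\'en--Lindel\"of theorem, applied in the two quadrants, shows that it is bounded on $\Pi_2$. Hence $e^{\tau z}\hat h(z)/z\in H^2(\Pi_2)$, which means that $\int_0^th(s)\dd s=0$ for $t<\tau$. Now let $\delta\to0$.\fine

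For $y\in X_1$ and $z\in\Pi_2$, the Schwarz inequality on $(0,T)$ and on $(T,+\infty)$ gives
\begin{equation}\label{eq:split}
|\hat y(z)|\leq\|y\|_{(0,T)}+e^{-T(\re z-1)}\|y\|_1\,.
\end{equation}
If $y=\cS h$ vanishes on $(0,T)$, then Lemma~\ref{le:uniq} with $b=\beta$ shows that $h=0$ on $(0,T)$. Thus $\cS_T$ is injective and $J\cS_T^*J$ has dense range. Item 1 of Theorem~\ref{th:main} follows from~(\ref{eq:fact}).

\subsection{The second step: $T_M\leq\kappa T_0$}

We first estimate a single Fourier coefficient of $h$ in terms of $\cS h$, uniformly in the frequency.

\begin{Lemma}\label{le:one}
Let $\tau>0$ and $\kappa\tau<T$. For every $\epsilon>0$ there is $C$ such that, for every $\lambda\in\R$ and every scalar $h\in X_1$,
\[
\left|\int_0^\tau e^{-i\lambda t}h(t)\dd t\right|^2\leq\epsilon\|h\|_1^2+C\|\cS h\|_{(0,T)}^2\,.
\]
\end{Lemma}
\Proof
Otherwise there are real numbers $\theta_j$ and a bounded sequence $\{h_j\}$ in $X_1$ such that
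\[
\int_0^\tau e^{-i\theta_jt}h_j(t)\dd t=1\,,\qquad\|\cS h_j\|_{(0,T)}\to0\,.
\]
We choose $k\in(\kappa,T/\tau)$, then $\sigma$ with $d(\sigma)<k\sigma$, and then $\omega_j$ with $|\beta(\sigma+i\omega_j)-i\theta_j|\leq k\sigma$. We put
\[
b_j(z)=\beta(z+i\omega_j)-i\theta_j\,,\qquad H_j(t)=e^{-i\theta_jt}h_j(t)\,.
\]
We have $\re b_j(z)\geq\re z$ and $|b_j(\sigma)|\leq k\sigma$. By Montel's theorem, a subsequence of $\{b_j\}$ converges locally uniformly to a function $b\in\cP$ with the same two properties. Hence $1\leq b'(\infty)\leq k$.

We can also assume that $H_j\to H$ weakly in $X_1$. Then $\int_0^\tau H\dd t=1$, and $\hat H_j\to\hat H$ locally uniformly on $\Pi_1$.

Now $\hat H_j(b_j(z))=\widehat{\cS h_j}(z+i\omega_j)$. We apply~(\ref{eq:split}) to $\cS h_j$ and pass to the limit. This gives $|\hat H(b(z))|\leq Ce^{-T\re z}$ on $\Pi_2$. By Lemma~\ref{le:uniq}, $H=0$ on $(0,T/k)$. This interval contains $(0,\tau)$, a contradiction.\fine

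Integration with respect to $\lambda$ turns this into an $L^2$ estimate.

\begin{Theorem}\label{th:ineq}
Let $\tau>0$ and $\kappa\tau<T$. For every $\epsilon>0$ there is $C$ such that, for every $g\in X_1$,
\[
\int_0^\tau(\tau-t)^2|g(t)|^2\dd t\leq\epsilon\|g\|_1^2+C\|\cS g\|_{(0,T)}^2\,.
\]
\end{Theorem}
\Proof
By expansion in an orthonormal basis of $L^2(\Gamma)$, it suffices to treat a scalar $g$. We apply Lemma~\ref{le:one} to
\[
h_\lambda(t)=\int_0^te^{i\lambda(t-s)}g(s)\dd s\,,\qquad\hat h_\lambda(z)=\frac{\hat g(z)}{z-i\lambda}\,,
\]
and we integrate each of the three terms over $\lambda\in\R$.

First, $\int_0^\tau e^{-i\lambda t}h_\lambda(t)\dd t=\int_0^\tau e^{-i\lambda s}(\tau-s)g(s)\dd s$. By Plancherel's theorem, the integral of the left side is $2\pi\int_0^\tau(\tau-s)^2|g(s)|^2\dd s$.

Second, the identity
\begin{equation}\label{eq:pi}
\int_\R\frac{\dd\lambda}{|\zeta-i\lambda|^2}=\frac\pi{\re\zeta}\qquad(\re\zeta>0)
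\end{equation}
gives $\int_\R\|h_\lambda\|_1^2\dd\lambda=\pi\|g\|_1^2$.

Third, the Laplace transform of $\cS h_\lambda$ is $\widehat{\cS g}/(\beta-i\lambda)$. The multiplier $1/(\beta-i\lambda)$ is bounded and holomorphic on $\Pi_1$, hence causal. So the values of $\cS h_\lambda$ on $(0,T)$ do not change if we replace $\cS g$ by $y={\bf 1}_{(0,T)}\cS g$. Using~(\ref{eq:pi}) and $\re\beta(1+i\omega)\geq1$, we get
\[
\int_\R\|\cS h_\lambda\|_{(0,T)}^2\dd\lambda\leq\frac{e^{2T}}{2\pi}\int_\R\int_\R\frac{|\hat y(1+i\omega)|^2}{|\beta(1+i\omega)-i\lambda|^2}\dd\lambda\dd\omega\leq\pi e^{2T}\|\cS g\|_{(0,T)}^2\,.
\]
These three computations give the inequality.\fine

Now let $\kappa$ and $T_0$ be finite and let $T>\kappa T_0$. We choose $T_0<T_1<\tau<T/\kappa$. Since $R_0(T_1)=L^2(\Omega)$, there is $c>0$ such that
\[
c\|\xi\|^2\leq(\tau-T_1)^2\|\cO\xi\|_{(0,T_1)}^2\leq\epsilon\|\cO\xi\|_1^2+C\|\cS\cO\xi\|_{(0,T)}^2\,.
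\]
The second inequality is Theorem~\ref{th:ineq}. The operator $\cO$ is bounded into $X_1$, so for small $\epsilon$ the term $\epsilon\|\cO\xi\|_1^2$ is absorbed by the left side. We get~(\ref{eq:obs}), and so $T_M\leq\kappa T_0$.

\subsection{The third step: $T_M\geq\kappa T_*$}

Let $T<\kappa T_*$. We choose a finite $k<\kappa$, a number $\ell$ and packets~(\ref{eq:packet}) such that $T<k\ell$ and $\|g_\lambda\|_{(0,\ell)}\to0$, where $g_\lambda=\cO\xi_\lambda$. We show that these packets violate~(\ref{eq:obs}).

The functions $\eta_\lambda=(\Delta+\lambda^2)\xi_\lambda/\lambda$ are bounded in $L^2(\Omega)$, and
\[
(\zeta^2+\lambda^2)(\zeta^2-A)^{-1}\xi_\lambda=\xi_\lambda+\lambda(\zeta^2-A)^{-1}\eta_\lambda\,.
\]
We apply $\gamma_1$. Since $\gamma_1\xi_\lambda=0$ and $\max_\pm|\zeta\pm i\lambda|\geq\lambda$, we obtain
\begin{equation}\label{eq:far}
|\hat g_\lambda(\zeta)|\leq\frac{|\widehat{\cO\eta_\lambda}(\zeta)|}{\min_\pm|\zeta\pm i\lambda|}\,.
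\end{equation}
We have also
\begin{equation}\label{eq:late}
\hat g_\lambda(\zeta)=\hat p_\lambda(\zeta)+e^{-\ell\zeta}\hat q_\lambda(\zeta)\,,\qquad p_\lambda={\bf 1}_{(0,\ell)}g_\lambda\,,\quad q_\lambda(t)=g_\lambda(t+\ell)\,.
\end{equation}

Fix $\sigma\geq1$ and $K>0$. Since $k<\kappa$, Lemma~\ref{le:kappa} gives arbitrarily large numbers $\lambda$ for which no $\omega$ satisfies~(\ref{eq:good}). For these $\lambda$, by the symmetry in~(\ref{eq:beta}), every point $\zeta=\beta(\sigma+i\omega)$ satisfies
\[
\min_\pm|\zeta\pm i\lambda|>K\qquad\mbox{or}\qquad\re\zeta>k\sigma\,.
\]
We use~(\ref{eq:far}) in the first case and~(\ref{eq:late}) in the second, and we take the $L^2$ norm in $\omega$. As $\cS$ is a contraction of $X_\sigma$ and $\|\cdot\|_\sigma\leq\|\cdot\|_1$,
\[
e^{-\sigma T}\|\cS g_\lambda\|_{(0,T)}\leq\|\cS g_\lambda\|_\sigma\leq\frac1K\|\cO\eta_\lambda\|_1+\|p_\lambda\|_1+e^{-k\ell\sigma}\|q_\lambda\|_1\,.
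\]
Here $\|p_\lambda\|_1\to0$, and the other two norms on the right are bounded by a constant $C$ independent of $\lambda$, $\sigma$ and $K$. Hence
\[
\liminf_{\lambda\to+\infty}\|\cS\cO\xi_\lambda\|_{(0,T)}\leq Ce^{\sigma T}\left(\frac1K+e^{-k\ell\sigma}\right).
\]
We let $K\to+\infty$ and then $\sigma\to+\infty$. The lower limit is $0$ while $\|\xi_\lambda\|=1$, so~(\ref{eq:obs}) fails and $T_M\geq\kappa T_*$.

If $T_M$ is finite, then $\kappa$ is finite because $T_*>0$, and $T_0$ is finite by item 1. This completes the proof of item 2.

\subsection{The last step: the case $\kappa<2$}\label{sec:gap}

By (P2), the functions
\[
m(z)=\beta(z)-z\,,\qquad p(z)=\frac1{\hat N(z)}-z
\]
belong to $\cP$, and $m'(\infty)=p'(\infty)=0$. By Harnack's inequality, the real part of a function in $\cP$ has comparable values at $\sigma+i\omega$ and $\sigma'+i\omega$, uniformly in $\omega$. So neither its boundedness on the line $\re z=\sigma$ nor condition~(\ref{eq:B}) depends on $\sigma>0$.

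Let $b\in\cP$, with $b'(\infty)=0$ and $\re b\leq c$ on the line $\re z=1$. Then (P3) and (P1) give, on $\overline\Pi_1$,
\begin{equation}\label{eq:log}
\re b(z)\leq c\,,\qquad|b'(z)|\leq\frac c{\re z}\,,\qquad|b(z)|\leq C\log(2+|z|)\,.
\end{equation}
For the last inequality, integrate $b'$ along the polygonal line with vertices $1$, $|z|$, $|z|+i\im z$, $z$.

\begin{Theorem}\label{th:gap}
The following are equivalent: {\rm (a)} $\kappa<2$; {\rm (b)} $\re m$ is bounded on a vertical line; {\rm (c)} $\kappa=1$; {\rm (d)} condition~(\ref{eq:B}).
\end{Theorem}
\Proof
\emph{(a) implies (b).} We choose $k<2$ and $\sigma$ with $d(\sigma)<k\sigma$. For every real $\lambda$ the set
\[
E_\lambda=\{\omega:\ |\beta(\sigma+i\omega)-i\lambda|<k\sigma\}
\]
is nonempty. Let $\mu_\lambda$ be the probability measure which represents $1/(\beta-i\lambda)$ as in (P3). Fix $R$ such that $1/k-\sigma/R>1/2$. If $\omega\in E_\lambda$ then
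\[
\frac1k<\int_\R\frac{\sigma\dd\mu_\lambda(\eta)}{|\sigma+i(\omega-\eta)|}\leq\mu_\lambda([\omega-R,\omega+R])+\frac\sigma R\,.
\]
Two intervals of measure larger than $1/2$ must intersect. So every $E_\lambda$ has diameter at most $2R$.

The set $E=\bigcup_\lambda E_\lambda$ is symmetric with respect to $0$. It is unbounded, because $\beta$ is bounded on compact sets. We claim that $E$ meets every interval $[r,r+2R]$. Otherwise the sets
\[
\{\lambda:\ E_\lambda\cap(-\infty,r)\neq\emptyset\}\,,\qquad\{\lambda:\ E_\lambda\cap(r+2R,+\infty)\neq\emptyset\}
\]
would be open, nonempty and disjoint, with union $\R$, which is impossible. Since $\re\beta(\sigma+i\omega)<k\sigma$ for $\omega\in E$, Harnack's inequality gives (b).

\emph{(b) implies (c).} By~(\ref{eq:log}) with $b=m$, for $\sigma\geq1$ the continuous function $\omega\mapsto\im\beta(\sigma+i\omega)$ takes every real value, and $\re\beta(\sigma+i\omega)\leq\sigma+c$. So $d(\sigma)\leq\sigma+c$ and $\kappa=1$. Of course (c) implies (a).

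\emph{(b) is equivalent to (d).} First we show that (b) holds if and only if $\re p$ is bounded on a vertical line. If (b) holds, we use~(\ref{eq:log}) for $m$ in the identity
\[
p=2\alpha+2m+\frac{(m+2\alpha)^2}{z-2\alpha}\,.
\]
If $\re p$ is bounded, then~(\ref{eq:log}) for $p$ gives $\beta=\sqrt{z-2\alpha}\sqrt{z+p}=z+p/2+O(1)$ on $\overline\Pi_1$, hence (b).

Now, the integral in~(\ref{eq:B}) is $\re\hat N(\sigma+i\omega)$, and
\begin{equation}\label{eq:reN}
\re\hat N(z)=(\re z+\re p(z))\,|\hat N(z)|^2\,.
\end{equation}
If $\re p$ is bounded on the line $\re z=1$, then $|\hat N(1+i\omega)|\sim1/|\omega|$ by~(\ref{eq:log}), and (d) follows.

Conversely, let (d) hold. The Fourier transform of $e^{-|t|}N(|t|)$ is $2\re\hat N(1+i\omega)=O(\omega^{-2})$, so this function belongs to $H^1(\R)$. Hence $e^{-2t}N'(t)$ is integrable. By the Riemann--Lebesgue lemma, $z\hat N(z)=1+\widehat{N'}(z)\to1$ at infinity along the line $\re z=2$. Then~(\ref{eq:reN}) and (d) show that $\re p$ is bounded on this line.\fine

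It remains to prove that (b) implies $R_M(T)=R_0(T)$. Let $c$ be as in~(\ref{eq:log}) with $b=m$, and let $\sigma=\max\{1,2c\}$, so that $|m'|\leq1/2$ on $\overline\Pi_\sigma$. For $\zeta\in\Pi_{\sigma+c}$, the map $z\mapsto\zeta-m(z)$ is a strict contraction of $\overline\Pi_\sigma$. Its fixed point $\rho(\zeta)$ is holomorphic in $\zeta$, and on $\Pi_{\sigma+c}$ we have
\[
\beta(\rho(\zeta))=\zeta\,,\qquad\rho(\beta(\zeta))=\zeta\,,\qquad\re\rho(\zeta)\geq\re\zeta-c\,.
\]
By Lemma~\ref{le:subst}, $\cS_\rho$ is bounded and causal, and $\cS\cS_\rho g=\cS_\rho\cS g=g$ for $g\in X_\sigma$. Hence $\cS_T$ is boundedly invertible, and~(\ref{eq:fact}) gives $R_M(T)=R_0(T)$. Theorem~\ref{th:main} is proved.

\section{Three classes of kernels}\label{sec:ex}

The first class contains the kernels of~\cite{P14}. Assumption (H) is not required here.

\begin{Corollary}\label{co:BV}
Let $N$ be real and absolutely continuous on $[0,T]$, with $N(0)=1$ and $N'$ of bounded variation. Then $R_M(T)=R_0(T)$. In particular, if the pair $(u,u')$ is controllable at time $2T$, then~(\ref{eq:sys}) is controllable at time $T$.
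\end{Corollary}
\Proof
Only the values of $N$ on $[0,T]$ matter. We extend $N$ to a function with the same regularity and with compact support. Then $\hat N(z)=(z+q(z))/z^2$, with $|q|\leq c$ on $\Pi_0$, and this gives~(\ref{eq:B}). The function $1/\hat N=z-qz/(z+q)$ has positive real part on $\Pi_{2c}$, and this gives (H).\fine

\begin{Theorem}\label{th:convex}
Let $N$ be continuous, nonnegative, nonincreasing and convex, with $N(0)=1$. Then {\rm (H)} holds. If $N'(0+)$ is finite then $\kappa=1$, and otherwise $\kappa=+\infty$.
\end{Theorem}
\Proof
For $\sigma>0$ the function $G(t)=e^{-\sigma t}N(t)$ is convex, and two integrations by parts give
\[
\omega^2\re\hat N(\sigma+i\omega)=\int_{(0,+\infty)}(1-\cos\omega t)\dd G'(t)\geq0\,.
\]
So (H) holds. Condition~(\ref{eq:B}) holds if and only if the measure ${\rm d}G'$ is finite, i.e.\ if and only if $N'(0+)$ is finite. For the ``only if'' part, average in $\omega$ over $(0,R)$, let $R\to+\infty$ and use Fatou's lemma. So it suffices to show that $\kappa<+\infty$ implies condition (b) of Theorem~\ref{th:gap}.

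The function $M=N'$ is monotone and integrable. Hence $tM(t)$ has bounded variation on $(0,+\infty)$ and tends to $0$ at $0$. It follows that $\hat M(z)$ and $z\frac{\rm d}{{\rm d}z}\hat M(z)=-\int e^{-zt}\dd(tM)$ tend to $0$ uniformly as $\re z\to+\infty$. Since $\beta=z(1-2\alpha/z)^{1/2}(1+\hat M)^{-1/2}$, we can choose $\sigma$ so large that $d(\sigma)<+\infty$ and $|\beta'-1|\leq1/2$ on the line $\re z=\sigma$.

Given $\omega$, let $\lambda=\im\beta(\sigma+i\omega)$ and choose $\omega'$ with $|\beta(\sigma+i\omega')-i\lambda|\leq K=d(\sigma)+1$. From $\re\beta'\geq1/2$ we get $|\omega-\omega'|\leq2K$. From $|\beta'|\leq3/2$ we then get $\re\beta(\sigma+i\omega)\leq4K$.\fine

The third class shows that a rough kernel need not destroy controllability.

\begin{Theorem}\label{th:lac}
Let $\alpha=0$ and
\[
N(t)=\sum_{j\geq1}c_j\cos\omega_jt\,,\qquad c_j>0\,,\quad\sum_jc_j=1\,,\quad\omega_1>0\,,\quad\frac{\omega_{j+1}}{\omega_j}\geq q>1\,.
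\]
Then {\rm (H)} holds. If $\{c_j\omega_j^2\}$ is bounded then $\kappa=1$, and otherwise $\kappa=2$.
\end{Theorem}
\Proof
We have
\[
\re\hat N(\sigma+i\omega)=\frac12\sum_j\sum_\pm\frac{c_j\sigma}{\sigma^2+(\omega\pm\omega_j)^2}\,,
\]
so (H) holds. The choice $\omega=\omega_j$ shows that~(\ref{eq:B}) implies $c_j=O(\omega_j^{-2})$. The converse holds too. Indeed, the number of the $\omega_j$ in $(\omega/2,3\omega/2)$ is bounded, and all the other terms have sum $O(\omega^{-2})$. By Theorem~\ref{th:gap}, it remains to prove $\kappa\leq2$.

The function $Z_\lambda$ in~(\ref{eq:Z}) is meromorphic in the plane and imaginary on the imaginary axis. So $\nu_\lambda$ is carried by the points $\eta$ such that $i\eta$ is a pole. The positive ones solve
\[
1+\lambda^2\sum_j\frac{c_j}{\omega_j^2-\eta^2}=0\,.
\]
The left side is strictly increasing on each subinterval of $(0,+\infty)$ which contains no $\omega_j$. Fix $\delta\in(0,1/4)$ with $(1+\delta)/(1-\delta)<q$. The interval $I_\lambda=((1-\delta)\lambda,(1+\delta)\lambda)$ contains at most one $\omega_j$, hence at most two atoms of $\nu_\lambda$.

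As $\lambda\to+\infty$ we have $\lambda Z_\lambda(\lambda z)\to z/(z^2+1)$ on $\Pi_0$. So the image of $\nu_\lambda$ under $\eta\mapsto\eta/\lambda$ converges weakly to the measure with masses $1/2$ at $\pm1$, and $\nu_\lambda(I_\lambda)\to1/2$. Thus, for large $\lambda$, there is an atom $\eta\in I_\lambda$ of mass at least $1/4-\delta$.

At $z=1+i\eta$ we have $|Z_\lambda(z)|\geq\re Z_\lambda(z)\geq1/4-\delta$. Therefore
\[
\theta:=1+\frac{\lambda^2}{\beta(z)^2}=\frac1{zZ_\lambda(z)}\qquad\mbox{satisfies}\qquad|\theta|\leq\frac1{(1/4-\delta)(1-\delta)\lambda}\,.
\]
Since $\beta(z)=\pm i\lambda(1-\theta)^{-1/2}$, we get $d_\lambda(1)\leq\lambda|\theta|/2+O(1/\lambda)$. As $\delta$ is arbitrarily small, $\limsup_{\lambda\to+\infty}d_\lambda(1)\leq2$. Lemma~\ref{le:kappa} gives $\kappa\leq2$.\fine

\begin{Remark}{\rm
Let $\omega_j=2^j$ and let $c_j$ be proportional to $j4^{-j}$. Then $N\in C^{1,\gamma}$ for every $\gamma<1$, and yet a string of length $L$ controlled at one end has $T_M=2L=2T_0$. So the conclusion of~\cite{P14}, which extends to $C^{1,1}$ kernels by Corollary~\ref{co:BV}, extends to no class $C^{1,\gamma}$ with $\gamma<1$.}
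\end{Remark}

We have met the values $1$, $2$ and $+\infty$. The next theorem, proved in the appendix, shows that the set of the values of $\kappa$ is exactly $\{1\}\cup[2,+\infty]$.

\begin{Theorem}\label{th:range}
Let $\alpha=0$. For every real $k>2$ there is a kernel which satisfies {\rm (H)} and has $\kappa=k$.
\end{Theorem}

\section{Appendix: the proof of Theorem~\ref{th:range}}

\subparagraph{A family of rational functions}
For $a_l>0$ and real $e_1<\dots<e_n$ let
\[
\Phi(s)=s+\sum_{l=1}^n\frac{a_l}{e_l-s}\,,\qquad k_\Phi=\max_{y\in\R}\ \min\{\Phi'(s):\ \Phi(s)=y\}\,.
\]
For real $y$, the $n+1$ roots of $\Phi(s)=y$ are real and simple. So the minimum is a continuous function of $y$ and of the parameters. It is larger than $1$, and it tends to $1$ as $|y|\to+\infty$, locally uniformly in the parameters. Hence the maximum is attained, and $k_\Phi$ is continuous on the connected set of the parameters.

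Let $a_l=1$ and fix $\delta\in(0,1)$. If the gaps $e_{l+1}-e_l$ are large, then $\Phi(e_l-\delta)>\Phi(e_l+\delta)$ for every $l$. So $\Phi$ maps the set $\{s\in\R:\ \min_l|s-e_l|\geq\delta\}$ onto $\R$. On this set $\Phi'\leq1+\delta^{-2}+o(1)$ as the gaps tend to infinity. Letting $\delta\to1$, we see that $\inf k_\Phi\leq2$.

On the other hand, the formula
\[
\frac1{\Phi(s)}=\frac1{n+1}\sum_{l=0}^n\frac1{s-l+n/2}
\]
defines a member of the family. Indeed, the right side has $n$ real zeros, with negative derivative, and it is $1/s+O(s^{-3})$ at infinity. This $\Phi$ has derivative $n+1$ at each of its zeros, so $k_\Phi\geq n+1$. Taking $n+1\geq k$, we conclude that some $\Phi$ has $k_\Phi=k$. We fix this function.

\subparagraph{The kernel}
Let $\omega_j=8^j$ and
\[
r_j(z)=\sum_{l=1}^n\frac{j^2a_l}{z-i(\omega_j+je_l)}\,,\qquad r(z)=\sum_{j\geq1}\left(r_j(z)+\overline{r_j(\bar z)}\right).
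\]
On $\overline\Pi_1$ we have $|r_j(z)|\leq Cj^2$, and also $|r_j(z)|\leq Cj^28^{-j}$ if $|z-i\omega_j|\geq\omega_j/2$. So $r\in\cP$, and $|r(z)|\leq C\log^2(2+|z|)$ on $\overline\Pi_1$.

By (P3), $1/(z+2r(z))$ is the Laplace transform of $N(t)=\int\cos\eta t\dd\mu(\eta)$, where $\mu$ is a symmetric probability measure. This kernel satisfies (H), and $\beta=\sqrt z\sqrt{z+2r}=z+r+O(1)$ on $\overline\Pi_1$. If $\sigma\geq1$ and $\omega=\omega_j+js$ belongs to $I_j=[\omega_j/3,3\omega_j]$, then $r-r_j$ is bounded at $\sigma+i\omega$. Hence
\begin{equation}\label{eq:model}
\left|\beta(\sigma+i\omega)-i\omega_j-ij\,\Phi(s-i\sigma/j)\right|\leq C_0\,,
\end{equation}
with $C_0$ independent of $\sigma$, $j$ and $s$.

\subparagraph{The inequality $\kappa\leq k$}
Given a large $\lambda$, we choose $j$ with $8^{-1/2}\leq\lambda/\omega_j\leq8^{1/2}$ and we write $\lambda=\omega_j+jy$. Let $s$ satisfy $\Phi(s)=y$ and $\Phi'(s)\leq k$. The last inequality keeps $s$ at a fixed positive distance from the poles. So $s-y$ is bounded and $\omega_j+js\in I_j$. For fixed $\sigma$,
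\[
ij\,\Phi(s-i\sigma/j)=ijy+\sigma\Phi'(s)+O(1/j)\,.
\]
By~(\ref{eq:model}), $\limsup_{\lambda\to+\infty}d_\lambda(\sigma)\leq k\sigma+C_0$. Lemma~\ref{le:kappa} gives $\kappa\leq k+C_0/\sigma$ for every $\sigma\geq1$, hence $\kappa\leq k$.

\subparagraph{The inequality $\kappa\geq k$}
Let $y$ attain the maximum in the definition of $k_\Phi$, and fix a large $\sigma$, so that $d(\sigma)<+\infty$. We choose real numbers $t_j$ such that
\[
\left|\beta\big(\sigma+i(\omega_j+jt_j)\big)-i(\omega_j+jy)\right|\leq d(\sigma)+1\,.
\]
Since $\beta(z)-z=O(\log^2(2+|z|))$, we have $\omega_j+jt_j\in I_j$ for large $j$. Then~(\ref{eq:model}) gives $\Phi(t_j-i\sigma/j)\to y$. So a subsequence of $\{t_j\}$ converges to a root $s$ of $\Phi(s)=y$. Along this subsequence
\[
\re\left[ij\,\Phi(t_j-i\sigma/j)\right]\to\sigma\Phi'(s)\geq k\sigma\,.
\]
Using~(\ref{eq:model}) again, $d(\sigma)+1\geq k\sigma-C_0$. We divide by $\sigma$ and let $\sigma\to+\infty$ to get $\kappa\geq k$.\fine

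\begin{thebibliography}{99}

\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch: Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.} {\bf 30} 1024--1065, 1992.

\bibitem{CMR} J.A. Cima, A.L. Matheson, W.T. Ross: \emph{The Cauchy transform.} Amer. Math. Soc., Providence, 2006.

\bibitem{Don} W.F. Donoghue: \emph{Monotone matrix functions and analytic continuation.} Springer, Berlin, 1974.

\bibitem{EJ} S. Elliott, M.T. Jury: Composition operators on Hardy spaces of a half-plane. \emph{Bull. London Math. Soc.} {\bf 44} 489--495, 2012.

\bibitem{FYZ} X. Fu, J. Yong, X. Zhang: Controllability and observability of a heat equation with hyperbolic memory kernel. \emph{J. Differential Equations} {\bf 247} 2395--2439, 2009.

\bibitem{HJ} B.H. Haak, B. Jacob: Control of Volterra systems with scalar kernels. arXiv:0907.1318.

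\bibitem{HJPP} B.H. Haak, B. Jacob, J.R. Partington, S. Pott: Admissibility and controllability of diagonal Volterra equations with scalar inputs. \emph{J. Differential Equations} {\bf 246} 4423--4440, 2009.

\bibitem{Hor} L. H\"ormander: \emph{The analysis of linear partial differential operators III.} Springer, Berlin, 1985.

\bibitem{HR} W.J. Hrusa, M. Renardy: On wave propagation in linear viscoelasticity. \emph{Quart. Appl. Math.} {\bf 43} 237--254, 1985.

\bibitem{Kim} J.U. Kim: Control of a second-order integro-differential equation. \emph{SIAM J. Control Optim.} {\bf 31} 101--110, 1993.

\bibitem{Lions} J.-L. Lions: \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es.} Vol.~1, Masson, Paris, 1988.

\bibitem{P05} L. Pandolfi: The controllability of the Gurtin-Pipkin equation: a cosine operator approach. \emph{Appl. Math. Optim.} {\bf 52} 143--165, 2005; correction, {\bf 64} 467--468, 2011.

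\bibitem{P14} L. Pandolfi: Cosine operator and controllability of the wave equation with memory revisited. arXiv:1407.3706.

\bibitem{P15} L. Pandolfi: Sharp control time for viscoelastic bodies. \emph{J. Integral Equations Appl.} {\bf 27} 103--136, 2015.

\bibitem{P18} L. Pandolfi: Linear systems with persistent memory: an overview of the bibliography on controllability. arXiv:1804.01865.

\bibitem{Pruss} J. Pr\"uss: \emph{Evolutionary integral equations and applications.} Birkh\"auser, Basel, 1993.

\bibitem{Ralston} J. Ralston: Solutions of the wave equation with localized energy. \emph{Comm. Pure Appl. Math.} {\bf 22} 807--823, 1969.

\end{thebibliography}
\end{document}
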